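# True Backpropagation for a Transformer in a Causal Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transformer in Transformer (TinT) of Panigrahi et al. (2024) fine-tunes an internal transformer during one forward pass. However, it follows a surrogate gradient that ignores the derivatives of the attention scores, its size grows with the sequence length, and it needs bidirectional attention. We give a construction with none of these restrictions. For an internal model of embedding dimension $D$, one looped block with embedding dimension $O(D)$ and $O(D)$ nonzero parameters follows true gradient descent to any prescribed accuracy. The size of the block does not depend on the accuracy, the sequence length or the depth of the internal model. With TinT's wiring, the construction keeps the order of TinT's depth and context length. With a longer context, it is a standard decoder-only transformer.

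## 1 Introduction

One explanation of in-context learning is that a transformer, the *simulator*, trains a smaller *auxiliary* model on its context. Early constructions treated linear models and small feed-forward networks (Akyürek et al., 2023; von Oswald et al., 2023; Giannou et al., 2023). Panigrahi et al. (2024) let the auxiliary model be a transformer. For $L$ layers, embedding dimension $D$ and sequence length $T$, their simulator TinT has $\Theta(L(D^2+TD))$ parameters. This is the count in their Table 3 at constant stacking factor. Their Theorem 1.1, as printed, has a further factor $D^2$ in its first term, and we compare with the smaller count.

TinT reaches this size by changing the learning algorithm. It discards the query and key gradients, and it never updates the query weights, key weights or normalization scales. Its attention gradient is shown to be accurate only when every head is nearly hard. Its authors expect an exact simulator to be orders of magnitude larger, and their Appendix E charges it $2TH$ extra embedding coordinates for $H$ heads. TinT also departs from the usual decoder architecture in several ways.

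We show that none of these compromises is needed.

> **A causal transformer can efficiently follow true gradient descent on an auxiliary transformer.**
>
> **Theorem 1.1.** Let the auxiliary model (Definition 2.1) have $L$ layers, embedding dimension $D$, $H$ heads and vocabulary size $V$. It is trained for $N\ge1$ steps on batches of $T$ tokens and then evaluated on $T'$ tokens. For every $\varepsilon\in(0,1)$ and every bound $M$, there is a block of $O(1)$ layers with embedding dimension $O(D)$, at most $H$ heads per layer, and
> $$O(D)\ \text{nonzero parameters}\qquad\big(O(D^2)\ \text{counting zeros}\big)$$
> with the following property. On every $M$-bounded instance (Definition 2.2), the block looped $O(NL)$ times returns the test logits of the fine-tuned model with entrywise error at most $\varepsilon$. This holds in each of two forms.
>
> **(a)** The simulator is a standard causal decoder, with context length $O(LD+V+NLT)+T'$.
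>
> **(b)** The simulator uses TinT's wiring, with context length $D+3+NT+T'$.
>
> All hidden constants are absolute. The block does not depend on the auxiliary weights or on the data. Its parameters have magnitude at most $M^{O(NL)}\varepsilon^{-O(1)}$.

For one step and $T'\le T$, the comparison is as follows.

| | TinT | Theorem 1.1(b) | Theorem 1.1(a) |
|---|---|---|---|
| Gradient followed | surrogate | true | true |
| Trains queries, keys, scales | no | yes | yes |
| Parameters | $\Theta(L(D^2+TD))$ | $O(D^2)$; $O(D)$ nonzero | $O(D^2)$; $O(D)$ nonzero |
| Depth | $O(L)$ | $O(L)$ | $O(L)$ |
| Context length | $O(D+T)$ | $O(D+T)$ | $O(L(D+T)+V)$ |
| Standard causal decoder | no | no | yes |

The factor $L$ in the parameter count is saved by looping, which TinT's modules would also permit. The substantive gains are the true gradient, the independence from $T$, and the causal architecture. The paper is organized around the ideas behind them.

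1. Section 2 describes the input and stores the auxiliary weights so that an update only appends to the context.
2. Section 3 extracts three operations from causal softmax attention and uses them for the forward pass.
3. Section 4 writes the full attention gradient with a constant number of these operations. Reversing the token order makes them causal.
4. Section 5 reduces the depth when there are many small steps, and shows that the $LD$ term in (a) is necessary.

Complete proofs are in the appendix.

## 2 Design Considerations

Let $\phi$ be the GELU function and write $\bar a=(a,1)$. For $x\in\mathbb R^D$ with mean $\mu(x)$, put
$$\sigma(x)^2=\|x-\mu(x)\mathbf 1\|_2^2/D+\epsilon_0,\qquad \nu(x)=(x-\mu(x)\mathbf 1)/\sigma(x),$$
where $\epsilon_0\in(0,1]$ is the usual stabilizing constant.

**Definition 2.1 (Auxiliary model).** A layer maps $x$ to $x^+$ at each position by
$$\begin{aligned}
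a&=\gamma_1\odot\nu(x)+b_1,& (q,k,v)&=W_1\bar a,& u&=x+W_2\bar y,\\
a'&=\gamma_2\odot\nu(u)+b_2,& h&=W_3\bar a'\in\mathbb R^{4D},& x^+&=u+W_4\overline{\phi(h)}.
\end{aligned}\tag{1}$$
In each of the $H$ heads, $y_t=\sum_{j\le t}p_{tj}v_j$. Here $p_{t\cdot}$ is the softmax of $s_{tj}=\lambda\langle q_t,k_j\rangle$ over $j\le t$, and $\lambda=(D/H)^{-1/2}$.

The input $x^0$ is the sum of the token and position embeddings, and $x^\ell$ is the output of layer $\ell$. We call the final map $z=\gamma_3\odot\nu(x^L)+b_3$ layer $L+1$. The logits are $Ez$, where $E\in\mathbb R^{V\times D}$ is the embedding matrix.

**Definition 2.2 (Fine-tuning instance).** A batch $\xi_n$ consists of one or more sequences, with $T$ tokens in total. Its loss $\mathcal L$ is the sum of the next-token cross-entropies with weights $\omega_t\in[0,1]$, where $\omega_t=0$ at the end of each sequence. Let $\theta$ collect all parameters of layers $1,\dots,L+1$, and set
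$$\theta^n=\theta^{n-1}-\eta\nabla\mathcal L(\xi_n;\theta^{n-1}),\qquad n=1,\dots,N,$$
for a fixed learning rate $\eta\ge0$. The task is to evaluate $\theta^N$ on a test sequence.

The instance is *$M$-bounded* if $M\ge\max(2,D,L,N,T,T',V,\eta,1/\epsilon_0)$ and $M$ bounds every entry of the embeddings, iterates, activations and backpropagated gradients.

As in TinT, the embeddings are frozen and shared with the simulator, and they are not counted among its parameters. So it suffices to output $z$ at the test positions.

A *standard causal decoder* is a stack of layers of the form (1), with its own embedding dimension. Each of its layers will have either $1$ or $H$ heads. *TinT's wiring* additionally allows:

1. new prefix embeddings in every loop;
2. residual connections that copy part of a token's embedding from an earlier loop;
3. attention sublayers that are bidirectional on the prefix and training tokens;
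4. the token-wise map $z\mapsto E^\top\mathrm{softmax}(Ez)$.

We describe the standard decoder. Part (b) is derived from it in Appendix D.3.

### 2.1 Input structure

The input is
$$\text{sink}\mid\text{schedule}\mid\text{vocabulary}\mid\text{parameters}\mid\text{segment }1\mid\cdots\mid\text{segment }N\mid\text{test tokens}.$$
The sink is one token. The schedule has one instruction per loop, and the $V$ vocabulary tokens hold the rows of $E$. Segment $n$ consists of $2L+2$ groups of $T$ tokens:
$$\mathsf X\mid\mathsf R_{L+1}\mid\mathsf A_L\mid\mathsf R_L\mid\cdots\mid\mathsf A_1\mid\mathsf R_1 .$$
Group $\mathsf X$ holds the batch $\xi_n$, and the other groups start blank. Each group has one token for each row $t=1,\dots,T$ of the batch. The group $\mathsf X$ and the *aligned* groups $\mathsf A_\ell$ list their rows in increasing order. The *reversed* groups $\mathsf R_\ell$ list them in decreasing order. The test tokens form the group $\mathsf X$ of a segment $N+1$, which has no blanks.

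In place of one-hot positions, each token carries $O(1)$ integer *tags*: its kind, layer, segment, sequence and row, and a clock that counts the loops. Schedule tokens also carry their instruction as tags. The tags depend only on the shape of the instance.

### 2.2 Read and write access through records

A causal simulator cannot write an update back into the prefix. We instead use the dual form of a trained linear layer (Irie et al., 2022).

**Definition 2.3 (Record).** A record for layer $\ell\le L$ is a tuple $(\alpha_1,\zeta_1,\dots,\alpha_4,\zeta_4,\Delta)$ of vectors of dimension $O(D)$. It represents the increment $\zeta_i\alpha_i^\top$ to each $W_i$ and the increment $\Delta$ to $(\gamma_1,b_1,\gamma_2,b_2)$. A record for layer $L+1$ is an increment to $(\gamma_3,b_3)$.

Each $W_i$ has at most $D+1$ rows or at most $D+1$ columns. Hence each layer of $\theta^0$ is a sum of $D+1$ records. These records occupy the $(L+1)(D+1)$ parameter tokens, which have segment tag $0$.

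A gradient step on layer $\ell$ is a sum of $T$ records, one for each training token. We store them on $\mathsf R_\ell$. Segment $n$ always computes with
$$\theta[n]=\text{the sum of all records with segment tag less than }n .$$
Thus storing the gradient already performs the update.

## 3 Efficient Forward Propagation

Informally, a map is *realizable* if a decoder of constant depth, embedding dimension $O(D)$ and $O(D)$ nonzero parameters approximates it to any accuracy $\delta$. The parameters must be polynomial in $1/\delta$ and in a bound $B$ on the inputs. Definition A.1 makes this precise.

Suppose that each token holds a *label* and a *request*, both integer vectors of constant dimension. With the sink at position $1$, let
$$I_t=\{\,j:\ 2\le j\le t,\ \mathrm{label}_j=\mathrm{request}_t\,\}.$$

**Lemma 3.1 (Attention operations).** Let $H'\in\{1,H\}$. Suppose that for each of $H'$ heads every token holds vectors $q,k,q',k',v$ of dimension $O(D/H')$. Put $Z_t=\sum_{j\in I_t}e^{\langle q_t,k_j\rangle}$. The following are realizable for all heads at once, with output $0$ at the sink.

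1. $Z_t^{-1}\sum_{j\in I_t}e^{\langle q_t,k_j\rangle}v_j$, taken to be $0$ when $I_t$ is empty.
2. $1/Z_t$, on inputs with $Z_t\ge1$ for all $t\ge2$.
3. $\sum_{j\in I_t}e^{\langle q_t,k_j\rangle}\langle q'_t,k'_j\rangle\,v_j$, on inputs with $e^{\langle q_t,k_j\rangle}\le B$ for all $t$ and all $j\in I_t$.

Operation 3 is the important one. It multiplies two score matrices entry by entry without storing either. This is possible because
$$e^{\langle q,k\rangle}\langle q',k'\rangle=\frac{d}{d\tau}\Big|_{\tau=0}e^{\langle(q,\tau q'),(k,k')\rangle},$$
so a finite difference of two attention calls suffices.

**Lookups:** Operation 1 with $q=k=0$ copies data from an earlier token with specified tags.

**Linear layers:** Operation 3 with $q=k=0$ computes $\sum_j\langle x,\alpha_j\rangle\zeta_j$, $\sum_j\langle x,\zeta_j\rangle\alpha_j$ and $\sum_j\Delta_j$, where $j$ ranges over records. A token of segment $n$ takes such a sum over all tokens of layer $\ell$ up to itself. It then subtracts the same sum restricted to its own segment. This gives $W_ix$, $W_i^\top x$ and the normalization parameters for layer $\ell$ of $\theta[n]$.

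**Self-attention:** Operation 1, restricted to the token's own group and sequence, computes $y$ in (1) on any group listed in increasing order.

The other steps of (1) are token-wise and are treated in Appendix B.

## 4 True Gradient

Write $\partial x$ for the gradient of the loss with respect to $x$. Backpropagation through attention raises two difficulties. It involves a product of two $T\times T$ matrices, entry by entry. It also sums the attention matrix along columns, whereas softmax normalizes along rows.

### 4.1 Row statistics

Three scalars per token and head resolve both difficulties.

**Lemma 4.1.** Fix a head and a sequence. Define
$$m_t=\lambda\Big\langle q_t,\sum_{j\le t}p_{tj}k_j\Big\rangle,\qquad r_t=\Big(\sum_{j\le t}e^{s_{tj}-m_t}\Big)^{-1},$$
$$\hat q_t=(\lambda q_t,-m_t),\qquad \hat g_t=\lambda r_t\big(\partial y_t,-\langle\partial y_t,y_t\rangle\big).$$
Then $1\le 1/r_t\le t$. In particular, $e^{\langle\hat q_t,\bar k_j\rangle}\le t$ for $j\le t$. Moreover,
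$$\partial q_t=\sum_{j\le t}e^{\langle\hat q_t,\bar k_j\rangle}\langle\hat g_t,\bar v_j\rangle\,k_j,\tag{2}$$
$$\partial k_j=\sum_{t\ge j}e^{\langle\bar k_j,\hat q_t\rangle}\langle\bar v_j,\hat g_t\rangle\,q_t,\qquad
\partial v_j=\sum_{t\ge j}e^{\langle\bar k_j,\hat q_t\rangle}\,r_t\,\partial y_t.\tag{3}$$

Each of the three sums has the form of operation 3.

**Why shift by the mean score?** Without a shift, the exponentials could be exponentially large or small in the scores, which would force exponentially large simulator weights. The mean score $m_t$ costs one attention call. It differs from the log-partition function by an entropy, which is at most $\log T$.

### 4.2 Causality by reversal

The sum (2) runs over earlier rows, so it is causal on $\mathsf A_\ell$. The sums (3) run over later rows, so they are causal on $\mathsf R_\ell$. The backward pass therefore moves to the right through the segment.

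First, $\mathsf A_\ell$ reads $\partial x^\ell$ from $\mathsf R_{\ell+1}$ and computes (2). Then $\mathsf R_\ell$ reads $\mathsf A_\ell$, computes (3), and stores $\partial x^{\ell-1}$ and the records of layer $\ell$. Next-token labels cause no difficulty, because $\mathsf R_{L+1}$ comes after the whole batch.

## 5 Depth and Context Length

### 5.1 Many small steps

The same block can run all $N$ segments at once, each using the records left by the previous pass. This is Picard iteration. It makes the depth depend on the total training time $\eta N$, not on $N$.

**Theorem 5.1.** Suppose that the following hold on the Euclidean ball of radius $\eta NG$ around $\theta^0$:

- each $\nabla\mathcal L(\xi_n;\cdot)$ has norm at most $G$ and is $\beta$-Lipschitz;
- each test logit is $G'$-Lipschitz;
- the bounds of Definition 2.2 hold at every point.

Then Theorem 1.1 holds with $O(L\min(N,P))$ loops, where
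$$P=\big\lceil 2e\,\eta\beta N+\log_2(2+2\eta NGG'/\varepsilon)\big\rceil .$$

### 5.2 The parameter prefix is necessary

**Proposition 5.2.** For all $L\ge1$ and $D\ge2$ there are a bounded family of instances with $\eta=0$ and $V=O(LD)$, and an $\varepsilon_*>0$, with the following property. Suppose a simulator receives $\theta^0$ only through $K$ input embeddings of dimension $D_{\rm sim}$ that depend continuously on $\theta^0$. If its error on the family is at most $\varepsilon_*$, then
$$KD_{\rm sim}\ge4LD(D-1).$$

At embedding dimension $O(D)$, the term $LD$ in Theorem 1.1(a) therefore cannot be removed. This term dominates the context length when $NT=O(D)$ and $V+T'=O(LD)$.

## 6 Related Work

**In-context gradient descent:** The closest work is Panigrahi et al. (2024). We take from it the problem, finite differences as a tool for backpropagation, and the use of an extra token to undo softmax normalization. Giannou et al. (2023) keep weights and instructions in the prompt of a looped transformer. Akyürek et al. (2023) multiply with GELU and control layer normalization with large constants, and Appendix B adapts their arguments. Bai et al. (2023) and Wu et al. (2024) approximate true gradient descent for two-layer and deep feed-forward networks. They store the whole parameter vector in each token and do not treat attention in the auxiliary model.

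**Attention gradients:** FlashAttention (Dao et al., 2022) recomputes the attention matrix from row statistics and uses the scalar $\langle\partial y_t,y_t\rangle$. Lemma 4.1 rearranges these standard identities around the mean score. Gupta et al. (2025) reduce the attention gradient to $O(d)$ attention calls at head dimension $d$. Lemmas 3.1 and 4.1 use $O(1)$ calls at head dimension $O(d)$, which is what keeps our overhead constant.

**Transformer expressivity:** Addressing tokens through attention scores goes back at least to Pérez et al. (2021). Blank tokens are studied by Goyal et al. (2024), and Merrill and Sabharwal (2025) use padded copies of the input to simulate unmasked attention causally. Liu et al. (2026) simulate inference exactly with a fixed sparse transformer and no extra tokens. Their embedding dimension is exponential in $L$ for multi-head models, and they do not consider training.

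**Parallel iteration:** Picard iteration is classical. Shih et al. (2023) apply it to diffusion sampling, and Zhou et al. (2023) apply it to gradient updates. The new part of Theorem 5.1 is that our block carries it out with no extra context.

## 7 Discussion

A standard decoder can follow true gradient descent on a transformer with constant-factor overhead in embedding dimension and in depth per step. Stop gradients, bidirectional attention and length-dependent parameter counts are not inherent to the task.

This is an expressivity result in real arithmetic. We have not optimized the constants, which are large, and we make no claim that the construction is smaller than TinT at the scale of its experiments. The longer context in (a) also costs more arithmetic than (b). It remains open whether a standard decoder can avoid the $LT$ blank tokens per step at the same depth when $T\gg D$.

## References

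- Akyürek, Schuurmans, Andreas, Ma, Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR 2023.
- Bai, Chen, Wang, Xiong, Mei. Transformers as statisticians. NeurIPS 2023.
- Dao, Fu, Ermon, Rudra, Ré. FlashAttention. NeurIPS 2022.
- DeVore, Howard, Micchelli. Optimal nonlinear approximation. Manuscripta Mathematica, 1989.
- Giannou, Rajput, Sohn, Lee, Lee, Papailiopoulos. Looped transformers as programmable computers. ICML 2023.
- Goyal, Ji, Rawat, Menon, Kumar, Nagarajan. Think before you speak: Training language models with pause tokens. ICLR 2024.
- Gupta, Huang, Saha, Xu, Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- Irie, Csordás, Schmidhuber. The dual form of neural networks revisited. ICML 2022.
- Liu, Andoni, Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
- Merrill, Sabharwal. Exact expressive power of transformers with padding. NeurIPS 2025.
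- Panigrahi, Malladi, Xia, Arora. Trainable transformer in transformer. ICML 2024; arXiv:2307.01189.
- Pérez, Barceló, Marinkovic. Attention is Turing-complete. JMLR, 2021.
- Shih, Belkhale, Ermon, Sadigh, Anari. Parallel sampling of diffusion models. NeurIPS 2023.
- von Oswald et al. Transformers learn in-context by gradient descent. ICML 2023.
- Wu, Su, Hu, Song, Liu. In-context deep learning via transformer models. arXiv:2411.16549, 2024.
- Zhou, Shih, Meng, Ermon. DreamPropeller. arXiv:2311.17082, 2023.

# Appendix

Appendix A defines realizable maps. Appendices B and C construct the token-wise and attention operations. Appendix D assembles the block and proves Theorem 1.1. Appendix E proves the results of Section 5.

## A Notations

Unless marked otherwise, $\|\cdot\|$ is the largest absolute entry. The simulator has context length $T_{\rm sim}$ and embedding dimension $w=CD$, where $C$ is a sufficiently large absolute integer. Its normalizations have scale $1$ and bias $0$. A sublayer with zero output weights is the identity, so we may order attention and MLP sublayers freely.

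A *state* is a $T_{\rm sim}\times w$ array. Its coordinates are:

- the integer tags;
- three *reserved* coordinates, equal to $0$;
- $O(1)$ *registers* of $O(D)$ coordinates each.

The number and sizes of the registers we use do not depend on $C$. We choose $C$ last, so that all registers, heads and MLP hidden layers fit. To *compute* a quantity means to overwrite a register with it, set some scratch registers to zero, and leave everything else unchanged.

**Definition A.1 (Realizable).** Consider a family of maps from states to states. Each member has a domain and a *scale* $B\ge\max(T_{\rm sim},w,1/\epsilon_0)$ that bounds all entries in its domain. The family is *realizable* if there is a constant $c$ such that, for each member $F$ and each $\delta\in(0,1)$, some decoder $\tilde F$ satisfies the following.

- It has at most $c$ sublayers, and each attention sublayer has $1$ or $H$ heads.
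- It has at most $cD$ nonzero parameters, each of magnitude at most $(B/\delta)^c$.
- It satisfies $\|\tilde F-F\|\le\delta$ on the domain.
- It returns the tags and reserved coordinates unchanged on every input.

We use one elementary fact repeatedly. Suppose $\Lambda$ bounds $T_{\rm sim}$, $w$, $1/\epsilon_0$, the parameters and the inputs of a constant number of sublayers, with or without normalization. Then their outputs and their Lipschitz constant are at most $\Lambda^{O(1)}$. Indeed, GELU and softmax have bounded derivatives, and normalization divides by at least $\sqrt{\epsilon_0}$. In particular, realizable maps have outputs of size $B^{O(1)}$.

**Lemma A.2 (Closure).**

1. Realizable families are closed under composition, provided the first map takes values in the domain of the second and the scales are polynomially related.
2. Suppose each $F$ of scale $B$ is, for every $\delta$, within $\delta$ of a member of one fixed realizable family of scale $(B/\delta)^{O(1)}$. Then the maps $F$ form a realizable family.

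*Proof.* For $F_2\circ F_1$, first choose $\tilde F_2$ with accuracy $\delta/2$. Let $\Gamma=(B/\delta)^{O(1)}\ge1$ bound its Lipschitz constant on a box containing the $1$-neighborhood of its domain. Then choose $\tilde F_1$ with accuracy $\delta/(2\Gamma)$. We get
$$\|\tilde F_2\tilde F_1-F_2F_1\|\le\|\tilde F_2\tilde F_1-\tilde F_2F_1\|+\|\tilde F_2F_1-F_2F_1\|\le\delta .$$
Part 2 is the triangle inequality. ∎

We apply Lemma A.2 only an absolute constant number of times, so all exponents remain absolute. The loop is analyzed separately in Appendix D.3.

## B Token-wise layers

**Lemma B.1 (Removing normalization).** Consider an attention or MLP sublayer without normalization, with $O(D)$ nonzero parameters bounded by $B$. If it does not read the reserved coordinates and writes only to registers, it is realizable.

*Proof.* Use the bias of a preceding sublayer to put $\Lambda$ and $-\Lambda$ in two reserved coordinates. The normalizing factor of the resulting embedding satisfies $\tilde\sigma^2=2\Lambda^2/w+O(B^2)$.

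Let $\tilde\nu$ be the normalized embedding, and let $0$ index the third reserved coordinate. Then $\tilde\nu_i-\tilde\nu_0=x_i/\tilde\sigma$, so
$$\Lambda\sqrt{2/w}\,(\tilde\nu_i-\tilde\nu_0)=x_i\big(1+O(wB^2/\Lambda^2)\big).$$
Fold this linear map into the input matrices of the sublayer. This adds at most one nonzero entry per row. Let the output bias remove $\pm\Lambda$. The sublayer is $B^{O(1)}$-Lipschitz, so $\Lambda=(B/\delta)^{O(1)}$ suffices. ∎

**Lemma B.2.** The following token-wise computations are realizable:

1. affine functions of registers and tags with $O(D)$ nonzero coefficients bounded by $B$;
2. coordinate-wise products, $\phi$, $\phi'$ and $\max(\cdot,0)$;
3. $1/\sigma(x)$, for a register $x\in\mathbb R^D$.

*Proof.* For parts 1 and 2, Lemma B.1 lets us use MLPs without normalization. The identity $\phi(x)-\phi(-x)=x$ gives affine maps, including the one that subtracts the old contents of a register. For $\tau\in(0,1)$,
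$$\Big|\sqrt{\tfrac\pi2}\,\frac{\phi(\tau x)+\phi(-\tau x)}{\tau^2}-x^2\Big|\le\tau^2x^4,\qquad
\Big|\frac{\phi(x+\tau)-\phi(x)}\tau-\phi'(x)\Big|\le\tau,$$
$$|\tau\phi(x/\tau)-\max(x,0)|\le\tau .$$
These follow from $\phi(x)+\phi(-x)=x\,\mathrm{erf}(x/\sqrt2)$, from $|\phi''|\le1$, and from the Gaussian tail bound. Now use $4xy=(x+y)^2-(x-y)^2$ and Lemma A.2.

For part 3, first compute $\mu(x)$. Then write $\Lambda(y,-y)$ into scratch, where
$$y=\big((x-\mu(x)\mathbf 1)/\sqrt D,\ \sqrt{\epsilon_0}\big),\qquad \|y\|_2=\sigma(x)\ge\sqrt{\epsilon_0}.$$
The simulator's own normalizing factor now satisfies $\tilde\sigma^2=2\Lambda^2\sigma(x)^2/w+O(B^2)$. If coordinate $i$ holds $\Lambda\sqrt{\epsilon_0}$, then
$$\tilde\nu_i-\tilde\nu_0=\frac{\sqrt{w\epsilon_0/2}}{\sigma(x)}\Big(1+O\Big(\frac{wB^2}{\epsilon_0\Lambda^2}\Big)\Big).$$
One normalized MLP sublayer adds $\sqrt{2/(w\epsilon_0)}$ times this quantity to a previously erased register. We then erase the scratch. Lemma A.2 applies with $\Lambda=(B/\delta)^{O(1)}$. ∎

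By composition we obtain inner products, over a register or within each head, and scalar multiples of vectors. Comparisons of integers follow from $\mathbf 1[m\ge0]=\max(m+1,0)-\max(m,0)$. We also obtain $\nu(x)$ and products with its Jacobian, which is symmetric:
$$\nu'(x)g=\frac1{\sigma(x)}\Big(g-\mu(g)\mathbf 1-\frac{\langle\nu(x),g\rangle}{D}\nu(x)\Big).\tag{4}$$

## C Self-attention layer

*Proof of Lemma 3.1.* In this proof write $s_{tj}=\langle q_t,k_j\rangle$ and $s'_{tj}=\langle q'_t,k'_j\rangle$. Both have magnitude at most $S=wB^2$. For a real number $\kappa$ bounded by the scale, we first realize
$$O_\kappa(t)=\frac{\sum_{j\in I_t}e^{s_{tj}}v_j}{e^\kappa+Z_t}.$$

Using Lemma B.2, prepare in each head the query and key
$$\big(q_t,\ 2\Lambda\,\mathrm{request}_t,\ -\Lambda,\ -\Lambda\|\mathrm{request}_t\|_2^2,\ \kappa\big),\qquad
\big(k_j,\ \mathrm{label}_j,\ \|\mathrm{label}_j\|_2^2,\ 1,\ 0\big).$$
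Give the sink the key $(0,\dots,0,1)$ and the value $0$. Each head gains $O(1)$ coordinates, so the total is $O(D)$.

Apply one causal attention sublayer through Lemma B.1, absorbing its score scaling into the query matrix. The sink has score $\kappa$. A token $j\ge2$ has score $s_{tj}-\Lambda\|\mathrm{label}_j-\mathrm{request}_t\|_2^2$. Labels and requests are integer vectors, so the tokens that do not match receive total probability at most $Be^{S-\Lambda-\kappa}$. The output is therefore within $2B^2e^{S-\Lambda-\kappa}$ of $O_\kappa(t)$. By Lemma A.2, $O_\kappa$ is realizable.

*Operation 1.* If $I_t$ is empty, then $O_\kappa(t)=0$. Otherwise $O_\kappa(t)$ is within $Be^\kappa/Z_t\le Be^{\kappa+S}$ of the target. Take $\kappa=-S-\log(B/\delta)$.

*Operation 2.* Take $v_j=1$ and $e^\kappa=\delta$. Then $(1-O_\kappa(t))/\delta=1/(\delta+Z_t)$, which is within $\delta$ of $1/Z_t$ when $Z_t\ge1$. Multiply by $\mathbf 1[t\ge2]$.

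*Operation 3.* Let $U(s)_t=\sum_{j\in I_t}e^{s_{tj}}v_j$. If all the exponentials in this sum are at most $3B$, then
$$\|e^\kappa O_\kappa(t)-U(s)_t\|\le e^{-\kappa}Z_t\|U(s)_t\|\le9B^5e^{-\kappa}.$$
Taking $e^\kappa=9B^5/\delta$ shows that $U$ is realizable on such inputs.

Now let $0<\tau\le1/S$. The scores $s+\tau s'$ are the inner products of $(q_t,\tau q'_t)$ with $(k_j,k'_j)$, and their exponentials on $I_t$ are at most $eB\le3B$. Since $|e^x-1-x|\le x^2$ for $|x|\le1$,
$$\Big\|\frac{U(s+\tau s')_t-U(s)_t}{\tau}-\sum_{j\in I_t}e^{s_{tj}}s'_{tj}v_j\Big\|\le\tau S^2B^3 .$$
Take $\tau=\delta/(S^2B^3)$ and apply Lemma A.2. ∎

*Proof of Lemma 4.1.* We have $m_t=\sum_jp_{tj}s_{tj}$, so
$$\log(1/r_t)=\log\sum_{j\le t}e^{s_{tj}}-\sum_{j\le t}p_{tj}s_{tj}=-\sum_{j\le t}p_{tj}\log p_{tj}\in[0,\log t].$$
Also $p_{tj}=r_te^{\langle\hat q_t,\bar k_j\rangle}$. The derivative of $y_t$ with respect to $s_{tj}$ is $p_{tj}(v_j-y_t)$. Hence
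$$\lambda\,\partial s_{tj}=\lambda p_{tj}\langle\partial y_t,v_j-y_t\rangle=e^{\langle\hat q_t,\bar k_j\rangle}\langle\hat g_t,\bar v_j\rangle .$$
Substitute these expressions into the chain rule identities
$$\partial q_t=\lambda\sum_{j\le t}\partial s_{tj}\,k_j,\qquad \partial k_j=\lambda\sum_{t\ge j}\partial s_{tj}\,q_t,\qquad \partial v_j=\sum_{t\ge j}p_{tj}\,\partial y_t.\qquad∎$$

## D The looped block

### D.1 Backpropagation in the auxiliary model

Let $e_t$ be the row of $E$ for the token at position $t$. At the top of the network,
$$\partial z_t=\omega_t\big(E^\top\mathrm{softmax}(Ez_t)-e_{t+1}\big),\qquad \partial x^L=\nu'(x^L)(\gamma_3\odot\partial z).\tag{5}$$
Within a layer, the chain rule gives the following. We drop the bias coordinate after each transposed product.
$$\partial h=\phi'(h)\odot W_4^\top\partial x^+,\quad \partial a'=W_3^\top\partial h,\quad \partial u=\partial x^++\nu'(u)(\gamma_2\odot\partial a'),\quad \partial y=W_2^\top\partial u.\tag{6}$$
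Next come (2) and (3), and finally
$$\partial a=W_1^\top(\partial q,\partial k,\partial v),\qquad \partial x=\partial u+\nu'(x)(\gamma_1\odot\partial a).\tag{7}$$
The step $-\eta\nabla\mathcal L$ on this layer is the sum over positions of the records
$$\begin{gathered}(\alpha_1,\dots,\alpha_4)=\big(\bar a,\bar y,\bar a',\overline{\phi(h)}\big),\qquad
(\zeta_1,\dots,\zeta_4)=-\eta\big((\partial q,\partial k,\partial v),\partial u,\partial h,\partial x^+\big),\\
\Delta=-\eta\big(\partial a\odot\nu(x),\ \partial a,\ \partial a'\odot\nu(u),\ \partial a'\big).\end{gathered}\tag{8}$$
For layer $L+1$ the record is $-\eta(\partial z\odot\nu(x^L),\partial z)$.

### D.2 Instructions

Besides scratch, each token has an *input*, a *work* and a *record* register. The input register holds $(x^0_t,e_t,\omega_t)$ on $\mathsf X$ and a row of $E$ on vocabulary tokens. The record registers of the parameter tokens hold $\theta^0$. All other registers start at zero.

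An instruction consists of a type, a layer $\ell$ and an interval of *active* segments. It changes one *target* group in each active segment $n$, using the parameters $\theta[n]$. Lookups below are from the same segment and, unless stated otherwise, the same row. There are seven types.

1. **Load**, on $\mathsf X$. Copy $x^0$ to the work register.
2. **Save$(\ell)$**, on $\mathsf A_\ell$. Copy the work register of $\mathsf X$.
3. **Forward$(\ell)$**, on $\mathsf X$. Apply (1) to the work register.
4. **Loss**, on $\mathsf R_{L+1}$. Look up $x^L_t$ and $\omega_t$ from row $t$ of $\mathsf X$, and $e_{t+1}$ from row $t+1$. Compute $z$ and (5). The term $E^\top\mathrm{softmax}(Ez)$ is operation 1 over the vocabulary tokens. Store $\partial x^L$ and the record for layer $L+1$.
5. **Query$(\ell)$**, on $\mathsf A_\ell$. Recompute (1) from the saved input. Look up $\partial x^+$ from $\mathsf R_{\ell+1}$ and compute (6). Compute $m_t$, $r_t$ and (2) with operations 1, 2 and 3 respectively. Store all these vectors, including $\hat q$, $\bar k$ and $\hat g$, in the work register.
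6. **Key$(\ell)$**, on $\mathsf R_\ell$. Look up the work register of $\mathsf A_\ell$. Compute (3) with operation 3, and then (7). Store $\partial x$ and the record (8).
7. **Output**, on $\mathsf X$. Apply layer $L+1$ to the work register.

Every lookup is from a group that precedes the target. In Key, the tokens of the same group and sequence up to the token of row $j$ are exactly the rows $t\ge j$ of that sequence. So operation 3 sums over the range required by (3).

A *sweep* is the following list of $4L+2$ instructions, all with the same active segments:
$$\text{Load},\ \text{Save}(1),\ \text{Forward}(1),\dots,\text{Save}(L),\ \text{Forward}(L),\ \text{Loss},\ \text{Query}(L),\ \text{Key}(L),\dots,\text{Query}(1),\ \text{Key}(1).$$

**Lemma D.1.** Executed exactly, a sweep replaces the records of each active segment $n$ by records that sum to $-\eta\nabla\mathcal L(\xi_n;\theta[n])$. Here $\theta[n]$ is taken at the start of the sweep.

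*Proof.* The records of a layer change only at the end of the last instruction that uses that layer. So the whole sweep uses the initial $\theta[n]$.

By induction on $\ell$, Save$(\ell)$ stores $x^{\ell-1}$ and Forward$(\ell)$ produces $x^\ell$. Loss produces $\partial x^L$ and the records of layer $L+1$. By downward induction, using (6), Lemma 4.1 and (7), Query$(\ell)$ and Key$(\ell)$ produce $\partial x^{\ell-1}$ and the records (8). ∎

Let $\Phi$ be the exact map that executes the instruction indexed by the clock and then erases the scratch. Call a state *admissible at scale $B$* if:

- it has the tags of Section 2.1, and its entries are at most $B$;
- when the current instruction is Key$(\ell)$, the vectors stored on $\mathsf A_\ell$ satisfy $e^{\langle\hat q_t,\bar k_j\rangle}\le B$ for all rows $j\le t$ of each sequence in each active segment.

**Lemma D.2.** The map $\Phi$ is realizable on admissible states. It is $B^{O(1)}$-Lipschitz on any convex set of admissible states with the same tags.

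*Proof.* Each token looks up the schedule token whose row equals the clock. Tokens before that schedule token receive $0$ and are not targets. From the instruction and its own tags, each token computes seven indicators. The $i$th says that the instruction has type $i$ and that the token is a target.

All tokens then carry out all seven computations in scratch. At the end they add $\sum_i\text{indicator}_i\cdot(\text{result}_i-\text{old contents})$ to their work and record registers. A target token reads only stored registers and the intermediate values of its own group, all of whose tokens are targets. Its result is therefore the one specified above.

This is a fixed composition of operations from Lemmas B.2 and 3.1. It remains to check the domain conditions of operations 2 and 3 at all tokens, including those that are not targets.

- In products with records, all exponents are $0$.
- In Query, the set $I_t$ contains $t$ for every $t\ge2$, and $m_t$ is computed over this same set. The entropy identity in the proof of Lemma 4.1 holds for arbitrary $q$ and $k$. So the shifted exponentials sum to a number in $[1,T_{\rm sim}]$.
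- In Key, we first multiply the query $\bar k_j$ by the indicator for Key. The exponents are then $0$ at tokens that are not targets, and admissibility bounds them at the targets.

Lemma A.2 now gives realizability.

The labels, requests and indicators depend only on the tags. With the tags fixed, each operation has derivatives of size $B^{O(1)}$ at the points where it is applied. This uses $\sigma\ge\sqrt{\epsilon_0}$, the condition $Z_t\ge1$ in operation 2, and the bound on the exponentials in operation 3. The chain rule gives the Lipschitz bound. ∎

### D.3 Proof of Theorem 1.1

**Part (a).** The schedule has one sweep on each of the segments $1,\dots,N$ in turn. It ends with Load, Forward$(1),\dots,$ Forward$(L)$ and Output on segment $N+1$. Its length is $J=N(4L+2)+L+2$, and the context length is
$$T_{\rm sim}=1+J+V+(L+1)(D+1)+N(2L+2)T+T' .$$

Let $X_0,\dots,X_J$ be the exact states, with the clock starting at $1$ and advanced after each instruction. By Lemma D.1 and induction, $\theta[n+1]=\theta^n$ after the $n$th sweep. So $X_J$ holds the required vectors $z$ at the test positions.

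The entries of each $X_i$ are at most $M^{O(1)}$. Choose a scale $B=M^{O(1)}$ that exceeds this bound by at least $1$ and satisfies $B\ge3T$. Put $\rho=1/(3wB)$. Changing the registers of $X_i$ by at most $\rho$ changes each stored inner product $\langle\hat q_t,\bar k_j\rangle$ by at most $w(2B\rho+\rho^2)\le1$. By Lemma 4.1, the exponentials used by Key then remain at most $eT\le B$.

Hence all states within $\rho$ of $X_i$, $i<J$, and with the same tags are admissible. By Lemma D.2, $\Phi$ is $\Gamma$-Lipschitz on each of these sets, for some $\Gamma=M^{O(1)}\ge2$.

The block is a decoder that realizes $\Phi$ with accuracy
$$\delta=\Gamma^{-J}\min\big(\rho,\ \varepsilon/(DM)\big),$$
followed by a bias that adds $1$ to the clock. The tags and reserved coordinates stay exact throughout the loop.

Let $d_i$ be the distance from $X_i$ after $i$ loops. Then $d_0=0$, and $d_{i+1}\le\Gamma d_i+\delta$ as long as $d_i\le\rho$. By induction,
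$$d_i\le(\Gamma^i-1)\delta\le\min\big(\rho,\ \varepsilon/(DM)\big)\qquad\text{for all }i\le J.$$
The logits $Ez$ therefore have error at most $\varepsilon$. Definition A.1 gives the size of the block, and bounds its parameters by $(B/\delta)^{O(1)}=M^{O(NL)}\varepsilon^{-O(1)}$.

**Part (b).** Keep the sink, the training tokens and the test tokens. In each loop, supply a prefix of $D+2$ tokens. One holds the current instruction, and the others are the parameter tokens of its layer. The map $z\mapsto E^\top\mathrm{softmax}(Ez)$ replaces the vocabulary tokens. The context length is then $D+3+NT+T'$.

Let training token $t$ of segment $n$ take over the registers of row $t$ of every $\mathsf A_\ell$ and of row $T+1-t$ of every $\mathsf R_\ell$. It carries the row and sequence tags for both roles. An instruction on layer $\ell$ involves at most five work and record registers: the work registers of $\mathsf X$, $\mathsf A_\ell$, $\mathsf R_\ell$ and $\mathsf R_{\ell+1}$, and the record register of $\mathsf R_\ell$. A residual connection brings each of them from the last loop that involved it. A register not involved before is zero. So the embedding dimension remains $O(D)$.

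Lookups between training tokens now use the bidirectional mask. The proof of Lemma 3.1 requires of the mask only that each token sees the sink, so it applies with $I_t$ defined through this mask. All other attention operations stay causal. The order within each group and the order of the segments are unchanged, so these operations return the same sums as before. Sums over records need no layer tag, because all records present belong to layer $\ell$.

The exact computation is thus the same as in (a). The new token-wise map is $M^{O(1)}$-Lipschitz. The error analysis of (a) therefore applies to the collection of all registers, including those held in earlier loops. ∎

**Remark D.3 (ReLU models).** The proof uses only that the auxiliary activation and the function used as its derivative are realizable and $M^{O(1)}$-Lipschitz. For ReLU, use $\max(Mx,0)-\max(Mx-1,0)$, which equals the derivative when $|x|\ge1/M$. So Theorem 1.1 also holds for ReLU auxiliary models, on instances whose training preactivations have magnitude at least $1/M$.

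## E Proofs for Section 5

*Proof of Theorem 5.1.* If $P\ge N$, use Theorem 1.1. Otherwise schedule $P$ sweeps with all of the segments $1,\dots,N$ active, followed by the test instructions.

Let $\theta^{n,i}$ be the value of $\theta[n+1]$ after $i$ exact sweeps. By Lemma D.1,
$$\theta^{n,0}=\theta^0,\qquad \theta^{n,i}=\theta^0-\eta\sum_{m=1}^n\nabla\mathcal L(\xi_m;\theta^{m-1,i-1}).$$
By induction, these points and the true iterates all lie in the ball.

Put $d_{n,i}=\|\theta^{n,i}-\theta^n\|_2$. Then $d_{n,0}\le\eta Gn$ and $d_{n,i}\le\eta\beta\sum_{m<n}d_{m,i-1}$. Since $\sum_{m<n}\binom mi=\binom n{i+1}$, induction on $i$ gives $d_{n,i}\le\eta G(\eta\beta)^i\binom n{i+1}$. Therefore
$$d_{N,P}\le\eta GN\frac{(\eta\beta N)^P}{P!}\le\eta GN\Big(\frac{e\eta\beta N}{P}\Big)^P\le\eta GN\,2^{-P}.$$
By the choice of $P$, the test logits of $\theta^{N,P}$ and $\theta^N$ differ by at most $\varepsilon/2$. Apply the error analysis of Appendix D.3 to this schedule with accuracy $\varepsilon/2$. ∎

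*Proof of Proposition 5.2.* We use the Borsuk–Ulam theorem, as DeVore et al. (1989) do for continuous encodings. It states that a continuous map from the sphere $S^{m-1}$ to $\mathbb R^{m-1}$ takes equal values at some pair of antipodal points.

Set $W_1=W_2=0$ in all layers, and give every normalization scale $1$ and bias $0$. Number the hidden units of all layers by $i=1,\dots,4LD$. Give unit $i$ the preactivation $\nu(u)_1+i$ and an output vector $c_i\perp\mathbf 1$, with zero output biases. The free parameter $c=(c_i)$ has dimension $m=4LD(D-1)$.

At $c=0$, each of the $L$ layers is the identity. For a one-token input with embedding $x$, the differential of $z$ at $c=0$ is thus
$$c\mapsto\nu'(x)\sum_i\phi\big(\nu(x)_1+i\big)\,c_i .$$
By (4), $\nu'(x)$ is injective on $\mathbf 1^\perp$, because $\|\nu(x)\|_2^2<D$.

The functions $s\mapsto\phi(s+i)$ are linearly independent on every interval. Indeed, a linear relation extends to $\mathbb R$ by analyticity. Differentiate it twice and take the Fourier transform. Since $\phi''$ is integrable and $\int\phi''=1$, the trigonometric polynomial with the same coefficients vanishes near $0$. So the coefficients are zero.

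For $D\ge2$, the values of $\nu(x)_1$ fill an interval. Hence there are $4LD$ inputs $x_j$ for which the matrix $\big(\phi(\nu(x_j)_1+i)\big)_{j,i}$ is invertible. Let the rows of $E$ be these inputs together with the standard basis, and let the position embeddings be zero. Then each $x_j$ is a token embedding, and the logits include $z$.

The map $c\mapsto(z(x_j))_j$ has injective differential at $0$, so it is injective on a small closed ball around $0$. Take the boundary sphere of this ball as the family of models. By compactness, there is an $\varepsilon_*>0$ such that the outputs of any two antipodal models differ by more than $2\varepsilon_*$ on some $x_j$. If $KD_{\rm sim}<m$, then some antipodal pair has the same encoding. The simulator then errs by more than $\varepsilon_*$ on one of the two models. ∎
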